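\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\val}{val}

\title{Approachability of Closed Sets in Arbitrary Finite\\ Stochastic Games with Vector Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set is approachable if an agent can drive her average vector cost to it, whatever her adversary does. Kalathil, Borkar and Jain \cite{KBJ} characterized the approachable convex sets of an irreducible Stackelberg stochastic game and gave a sufficient condition for non-convex sets. We remove both irreducibility and convexity. First, we give a necessary and sufficient condition for any closed set to be approachable from a given state of any finite Stackelberg stochastic game. Second, when convergence is required to be uniform over the adversary's strategies, as in Blackwell's definition, we give such a condition for every finite stochastic game, including games with simultaneous moves. This extends the theorem of Hou and Spinat from repeated games to stochastic games. Both conditions use a family of sets, one for each state, tested by scalar games. An example shows that a single set does not suffice. Finally, every uniformly approachable set is approached by a feedback strategy, at a polynomial rate that does not depend on the set.
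\end{abstract}

\section{Introduction}

A controller who answers for several performance measures usually has a region of acceptable long-run averages in mind. That region need not be convex: a link may be acceptable if it is either fast or cheap. The controlled system need not forget its past either, since equipment can fail for good and a competitor can hold the system in a mode that suits him. Approachability, introduced by Blackwell \cite{Bl}, asks whether the controller can bring her average cost to the acceptable region against every behavior of the other party. We study this question without restricting the region or the finite-state dynamics.

For repeated games the answer is known. Blackwell's sufficient condition defines what are now called B-sets, and Hou \cite{Hou} and Spinat \cite{Sp} proved that a closed set is approachable exactly when it contains a B-set. Article \cite{AQS} relates B-sets to the discriminating domains of a differential game \cite{Ca}.

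For stochastic games the answers have been partial. Shimkin and Shwartz \cite{SS} gave a sufficient condition, and a characterization for convex sets, under a recurrence assumption. Milman \cite{Mi06} obtained a sufficient condition without recurrence, which is also necessary for a convex set to be approachable from all initial states. Our starting point is the work of Kalathil, Borkar and Jain \cite{KBJ} on Stackelberg games, in which the adversary sees the controller's action before replying. Their main theorem assumes that all stationary strategies induce irreducible chains. It shows that a convex set satisfying Blackwell's condition is approached by a strategy that is revised at every stage. For non-convex sets they give only a sufficient condition. Each of these works tests one set, the same at every state.

Two other lines of work do without recurrence. Chatterjee and Doyen \cite{CD} treat conjunctions of mean-payoff constraints, which include orthant targets, in perfect information stochastic games. Articles \cite{FLP} and \cite{Ra} treat convex targets in absorbing games. They are mainly concerned with the distance from the \emph{expected} average to the target, a different criterion from ours. We know of no earlier characterization for general closed sets in stochastic games.

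What is new here is that the set at which the controller aims depends on the state. She keeps aiming at one point until the play enters a state whose own set offers a strictly nearer point, and she avoids states whose sets do not contain her current point. Whether she can do so is decided by the limit value of a scalar game. Our contributions are: (i) a characterization of the approachable closed sets in the Stackelberg model of \cite{KBJ}, from any given state and for any transition kernel; (ii) a characterization of the uniformly approachable closed sets in all finite stochastic games; and (iii) a feedback strategy with a polynomial rate for every uniformly approachable set.

Several of our tools are borrowed. The squared distance estimate is Blackwell's. Playing scalar games over growing windows follows \cite{Mi06}, and uniform semi-algebraic estimates for values go back to \cite{BK,Mi02}. Looking at the positions from which the average can be \emph{kept} near the target is the viability viewpoint of \cite{Ca,AQS}. Decomposing the state space by traps is a standard method for games on graphs \cite{Zi}.

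Section 2 sets up the model. Section 3 states and proves the main theorem. Section 4 treats convex sets, uni-chain games and a variant of the definition. Section 5 contains three examples, and Section 6 lists what remains open.

\section{Preliminaries}

A game $\Gamma$ has two agents, a finite state space $\cS$ with $q=|\cS|$, and finite non-empty action sets. At stage $m=0,1,\dots$ the state is $s_m$, and the agents choose $a_m=(a^1_m,a^2_m)$ with $a^1_m\in\cA^1(s_m)$. Agent 1 incurs the cost $c_m=c(s_m,a_m)\in\R^K$, and $s_{m+1}$ is drawn from $p(\cdot\,|\,s_m,a_m)$. In a \emph{Stackelberg} game, agent 2 sees $a^1_m$ and then chooses $a^2_m\in\cA^2(s_m,a^1_m)$. In a \emph{simultaneous} game, he chooses $a^2_m\in\cA^2(s_m)$ without seeing $a^1_m$. A statement that names neither kind applies to both.

Past states and actions are observed. We write $\sigma$ and $\tau$ for behavioral strategies of agents 1 and 2. Norms on $\R^K$ are Euclidean, $d$ denotes distance, and $d(x,\emptyset)=\infty$. We assume $\|c\|\le1$ and let $\cC$ be the convex hull of all the cost vectors of $\Gamma$. The average cost is $x_n=\frac1n\sum_{m<n}c_m\in\cC$. Note that
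\begin{equation}\label{eq:slow}
\|x_m-x_n\|\le 2(m-n)/m\qquad(m\ge n).
\end{equation}
Throughout, $D\subset\R^K$ is non-empty and closed.

\begin{definition}[Approachable Set]
$D$ is \emph{approachable} from $s_0$ if there is a $\sigma$ such that $d(x_n,D)\to0$ almost surely under $(s_0,\sigma,\tau)$, for every $\tau$. It is \emph{uniformly approachable} from $s_0$ if there is a $\sigma$ such that
\[\lim_{n\to\infty}\ \sup_\tau\ \E_{s_0,\sigma,\tau}\Big[\sup_{m\ge n}d(x_m,D)\Big]=0.\]
\end{definition}

The first notion is the one used in \cite{KBJ}, stated for one initial state. The second is equivalent to Blackwell's, because the distances are bounded. It implies the first.

\begin{definition}[Safe Sets and Traps]
For $s\in Z\subset\cS$, let $\cA^1_Z(s)$ be the set of $a^1$ such that $p(Z|s,a^1,a^2)=1$ for all $a^2$. A non-empty $Z$ is \emph{safe} if $\cA^1_Z(s)\neq\emptyset$ for all $s\in Z$. Then $\Gamma_Z$ is the game on $Z$ in which agent 1 is restricted to $\cA^1_Z$.

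Let $s\in Y\subset Z$. In a Stackelberg game, a reply $a^2$ to $a^1$ \emph{preserves} $Y$ if $p(Y|s,a^1,a^2)=1$. In a simultaneous game, $a^2$ preserves $Y$ if this holds for all $a^1\in\cA^1_Z(s)$. A non-empty $Y$ is a \emph{trap} of $\Gamma_Z$ if agent 2 has an action preserving $Y$ whenever he is to move at a state of $Y$ in $\Gamma_Z$. Then $\Gamma_{Z,Y}$ is the game on $Y$ obtained from $\Gamma_Z$ by restricting him to such actions.
\end{definition}

We keep the same $\cC$ and $q$ in these subgames. A constant is called \emph{structural} if it depends only on $\cS$, the action sets and $p$. There are finitely many subgames, so structural constants can be chosen common to all of them. The least positive transition probability is denoted by $p_{\min}$.

We next recall three facts about a game with a scalar stage cost $g$, which agent 1 minimizes. Let $\val$ denote the value of a one-stage game. This is the value in mixed actions in the simultaneous case, and $\min_{a^1}\max_{a^2}$ in the Stackelberg case.
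\begin{enumerate}
\item[(F1)] \cite{Sh} For $\beta\in(0,1)$, the value $v_\beta$ for the cost $\sum_m\beta(1-\beta)^mg(s_m,a_m)$ is the unique solution of
\[v_\beta(s)=\val\Big[\beta g(s,a)+(1-\beta)\sum_tp(t|s,a)v_\beta(t)\Big],\qquad s\in\cS.\]
\item[(F2)] \cite{BK} As $\beta\to0$ and $L\to\infty$, both $v_\beta$ and the value $v_L$ for the $L$-stage average cost converge to the same limit $v$, called the \emph{limit value}.
\item[(F3)] \cite{MN} For each $s$ and $\epsilon>0$, agent 2 has a strategy under which the expected $n$-stage average cost from $s$ is at least $v(s)-\epsilon$, for all large $n$ and all $\sigma$.
\end{enumerate}
These facts are usually stated for simultaneous games. The Stackelberg case follows by letting agent 2 choose a map from actions to replies. We also use the following uniform form of (F2), proved in the Appendix. There are structural $C_0$ and $\alpha\in(0,1]$ such that
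\begin{equation}\label{eq:puiseux}
\|v_\beta-v\|_\infty\le C_0\|g\|_\infty\,\beta^\alpha\qquad\text{for all $g$ and $\beta$.}
\end{equation}
We choose them so that \eqref{eq:puiseux} also holds after any subset of the states is made absorbing.

\section{Conditions for Approachability of Closed Sets}

A \emph{family} is a collection $\mathbf B=(B_s)$ of closed, possibly empty, subsets of $\R^K$, one for each state of the game under consideration. Its \emph{support} is $\{s:B_s\ne\emptyset\}$. We call it non-empty if its support is non-empty, and say that $D$ contains it if $B_s\subset D$ for all $s$. Given $y,z\in\R^K$, divide the states into three classes:
\begin{align*}
R(y,z)&=\{t:\ z\in B_t,\ d(y,B_t)=\|y-z\|\},\\
G(y,z)&=\{t:\ z\in B_t,\ d(y,B_t)<\|y-z\|\},\\
F(z)&=\{t:\ z\notin B_t\}.
\end{align*}
Think of $y$ as the current average and of $z$ as the point aimed at. In $R$ the point $z$ is a nearest point, in $G$ a nearer one is available, and in $F$ the point $z$ has been lost.

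For $M>0$, the scalar \emph{test game} $\Lambda_M(y,z)$ is defined as follows. On $R(y,z)$ it has the original actions and transitions, and the stage cost $\langle c(s,a)-z,\,y-z\rangle$. States in $G(y,z)$ are absorbing with stage cost $0$. States in $F(z)$ are absorbing with stage cost $M$.

\begin{definition}[B-family]
$\mathbf B$ is a \emph{B-family} if, for all $y,z\in\R^K$ and $M>0$, the limit value of $\Lambda_M(y,z)$ is at most $0$ at every state of $R(y,z)$.
\end{definition}

If all the $B_s$ equal one set $B$, then $R(y,z)$ is the whole state space when $z$ is a point of $B$ nearest to $y$, and is empty otherwise. The definition then reduces to Blackwell's condition, in the form used in \cite{KBJ}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any finite stochastic game, $s_0$ a state and $D$ a closed set.

(i) (Approachability) Suppose $\Gamma$ is a Stackelberg game. Then $D$ is approachable from $s_0$ if and only if there is a safe set $Z\ni s_0$ such that, for every trap $Y$ of $\Gamma_Z$, the set $D$ contains a non-empty B-family of $\Gamma_{Z,Y}$.

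(ii) (Uniform Approachability) $D$ is uniformly approachable from $s_0$ if and only if there is a safe set $Z\ni s_0$ such that $D$ contains a B-family of $\Gamma_Z$ whose support meets every trap of $\Gamma_Z$.

(iii) (Strategy for Approachability) There are structural constants $C,\kappa>0$ with the following property. If $D$ is uniformly approachable from $s_0$, then agent 1 has a strategy whose move at stage $n$ depends only on $(n,s_n,x_n)$ and for which
\[\sup_\tau\ \E\Big[\sup_{n\ge1}n^\kappa\,d(x_n,D)\Big]\le C.\]
In a Stackelberg game this strategy can be taken deterministic.
\end{theorem}

The difficulty in proving sufficiency is that a change of state can change the steering direction abruptly. Costs incurred while steering in the old direction are then uncontrolled in the new one. We handle this by freezing $y$ during a block of stages. The direction then changes fewer than $q$ times in the block, and each new direction is allotted so much more time than its predecessors that their costs become negligible. We begin with a single direction.

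\begin{proposition}\label{prop:phase}
There are structural $\gamma\in(0,1)$ and $L_0$ such that the following holds. Let $\mathbf B$ be a B-family, let $\|y\|,\|z\|\le1$, and let $L\ge L_0$ be an integer. Put
\[g_m=\langle c_m-z,y-z\rangle,\qquad T=\min\big(L,\ \inf\{m:s_m\notin R(y,z)\}\big).\]
Then agent 1 has a stationary strategy such that, from any state of $R(y,z)$ and against any $\tau$, the event
\begin{equation}\label{eq:fail}
\{s_T\in F(z)\}\ \cup\ \Big\{\sum_{m<T}g_m>L^{1-\gamma}\Big\}
\end{equation}
has probability at most $L^{-\gamma}$.
\end{proposition}

\begin{proof}
Set $u=L^{\alpha/7}$, $\beta=u^2/L$ and $M=u^3$. Take $L$ large enough that $u\ge\max(2,C_0)$ and $\beta\le1/2$. Let $w$ be the $\beta$-discounted value of $\Lambda_M(y,z)$. Since $|g_m|\le4$, we have $w\ge-4$ everywhere, and $w=M$ on $F(z)$. By \eqref{eq:puiseux},
\[w\le C_0M\beta^\alpha\le C_0u^{-2}\le1/u\quad\text{on }R(y,z).\]
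Let agent 1 play optimally in the one-stage games of (F1). Write $\E_m$ and $\P_m$ for conditioning on the history up to $s_m$. On $\{m<T\}$ we have
\begin{equation}\label{eq:shapley}
\E_m\big[\beta g_m+(1-\beta)(w(s_{m+1})-w(s_m))\big]\le\beta w(s_m)\le\beta/u.
\end{equation}

Let $\ell=\lceil L/u\rceil\le2L/u$. There are at most $2u$ multiples $i$ of $\ell$ in $[0,L)$. For each of them put $i'=\min(i+\ell,T)$ and $H_i=\sum_{i\le m<i'}g_m$, an empty sum if $i\ge T$. On $\{i<T\}$, summing \eqref{eq:shapley} gives
\[\beta\,\E_iH_i+(1-\beta)\E_iw(s_{i'})\le(1+\beta\ell)/u\le3.\]
By the lower bounds on $w$,
\[\beta\,\E_iH_i+\tfrac M2\,\P_i(s_{i'}\in F(z))\le7.\]
Since $|H_i|\le8L/u=8u/\beta$, it follows that
\[\E_iH_i\le7L/u^2,\qquad \P_i(s_{i'}\in F(z))\le2(7+8u)/u^3\le30/u^2.\]
Summing over $i$ gives $\P(s_T\in F(z))\le60/u$ and $\sum_i\E_iH_i\le14L/u$. The martingale sum $\sum_i(H_i-\E_iH_i)$ has variance at most $2u(8L/u)^2=128L^2/u$. By Chebyshev's inequality,
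\[\P\Big(\sum_{m<T}g_m>14L/u+Lu^{-1/3}\Big)\le128u^{-1/3}.\]
Take $\gamma=\alpha/28$, so that $L^{-\gamma}=u^{-1/4}$. The claim follows as soon as $60/u+128u^{-1/3}\le u^{-1/4}$.
\end{proof}

Call a family \emph{normalized} if, for $y\in\cC$, every point of any $B_s$ nearest to $y$ has norm at most $1$. This is automatic when $\cC$ contains the family. In general these nearest points form a bounded set. Multiplying $c$, $D$ and $\mathbf B$ by a common positive factor preserves the B-family property, since $M$ is arbitrary. So finitely many B-families can always be normalized together.

Fix a normalized B-family with non-empty support $U$, and put $f(x)=d(x,\bigcup_sB_s)$. Thus $f\le2$ on $\cC$. Let $\theta=\gamma/(2q+2)$, and choose $N_0\ge L_0^2$ with $N_0^{-\theta}\le1/4$. A \emph{block} beginning at a time $n\ge N_0$, with $s_n\in U$, is played as follows.
\begin{enumerate}
\item Set $y=x_n$, $\rho=n^{-\theta}$ and $L_j=\lceil n\rho^{\,q+1-j}\rceil$ for $1\le j\le q$. Start with $j=1$.
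\item (Phase $j$.) Let $s$ be the current state, and choose a point $z_j\in B_s$ nearest to $y$. Play the strategy of Proposition \ref{prop:phase} for $(y,z_j,L_j)$ until its stopping time $T$.
\item If \eqref{eq:fail} occurs, the block ends in \emph{failure}. Otherwise, if the state is now in $G(y,z_j)$, go to phase $j+1$. In the remaining case the phase has lasted $L_j$ stages, the state is in $R(y,z_j)$, and the block ends in \emph{success}.
\end{enumerate}
The number $d(y,B_s)$ decreases strictly from the start of one phase to the start of the next. So the phases start at distinct states, and there are at most $q$ of them. A successful block ends in $U$. A \emph{run} consists of consecutive blocks, continued until one of them fails. Every stage of a run is played at a state of $U$.

\begin{proposition}\label{prop:run}
There is a structural $C_1$ such that a run started at time $N\ge N_0$, from any $s_N\in U$ and $x_N\in\cC$, fails with probability at most $C_1N^{-\theta}$ against any $\tau$. If the run never fails, then
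\begin{equation}\label{eq:run}
f(x_m)\le4N/m+32\,m^{-\theta/2}\qquad\text{for all }m\ge N.
\end{equation}
\end{proposition}

\begin{proof}
In a block beginning at time $n$ we have $L_j\ge n^{1-q\theta}\ge\sqrt n\ge L_0$ and $L_j\le2n\rho^{\,q+1-j}$. Hence
\begin{equation}\label{eq:lengths}
L_j^{-\gamma}\le\rho^{\,q+1},\qquad\sum_{i<j}L_i\le4\rho L_j,\qquad\sum_{i\le q}L_i\le4\rho n\le n.
\end{equation}
A successful block lasts at least $L_1$ stages. So at most $2k^{q\theta}$ blocks of the run begin in an interval $[k,2k)$. Each fails with conditional probability at most $qk^{-(q+1)\theta}$. Summing $2qk^{-\theta}$ over $k=N,2N,4N,\dots$ proves the first claim.

For the second claim, put $\Phi_n=n\,d(x_n,B_{s_n})$. Consider a successful block beginning at $n$, with length $\Delta$ and last phase $J$, and write $z=z_J$. Each stage before phase $J$ contributes at most $4$ to the following sum, so \eqref{eq:lengths} gives
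\[\sum_{m=n}^{n+\Delta-1}\langle c_m-z,y-z\rangle\le16\rho L_J+L_J^{1-\gamma}\le17\rho\Delta.\]
Moreover $z\in B_{s_{n+\Delta}}$ and $n\|y-z\|\le n\|y-z_1\|=\Phi_n$. Therefore
\[\Phi_{n+\Delta}^2\le\Big\|n(y-z)+\sum_{m=n}^{n+\Delta-1}(c_m-z)\Big\|^2\le\Phi_n^2+34n\rho\Delta+4\Delta^2\le\Phi_n^2+50\,n^{1-\theta}\Delta.\]
Adding over blocks, $\Phi_n^2\le4N^2+50n^{2-\theta}$ whenever a block begins at $n$. At such times $f(x_n)\le2N/n+8n^{-\theta/2}$. A time $m$ in that block satisfies $m\le2n$ and $\|x_m-x_n\|\le8\rho$, by \eqref{eq:slow} and \eqref{eq:lengths}. This yields \eqref{eq:run}.
\end{proof}

We can now prove that the conditions of the theorem are sufficient.

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}(ii)]
We work in $\Gamma_Z$, with the family normalized. Its support $U$ is non-empty because $Z$ is itself a trap. No subset of $Z\setminus U$ is a trap. So we can list $Z\setminus U$ as $t_1,t_2,\dots$ in such a way that $t_i$ witnesses that $Z\setminus(U\cup\{t_1,\dots,t_{i-1}\})$ is not a trap. If agent 1 plays uniformly on $\cA^1_Z(t_i)$, then whatever agent 2 does, the next state lies in $U\cup\{t_1,\dots,t_{i-1}\}$ with probability at least $\eta=p_{\min}/\max_s|\cA^1(s)|$. Thus uniform play reaches $U$ within $q$ stages with probability at least $\eta^q$.

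Agent 1 starts a run whenever none is in progress, the time is at least $N_0$ and the state is in $U$. Outside runs she plays uniformly. Fix $N\ge N_0$, and let $\nu$ be the first time $\ge N$ at which a block begins. A block in progress at time $N$ ends by time $2N$, so $\P(\nu>3N)\le(1-\eta^q)^{\lfloor N/q\rfloor}$. The blocks from $\nu$ onwards form a run started at $\nu$. For $n\ge3N$, Proposition \ref{prop:run} gives
\[\E\sup_{m\ge n}f(x_m)\le12N/n+32n^{-\theta/2}+2C_1N^{-\theta}+2(1-\eta^q)^{\lfloor N/q\rfloor}.\]
Taking $N=\lfloor\sqrt n\rfloor$ for large $n$, we obtain a structural $C_2$ with
\begin{equation}\label{eq:rate}
\sup_\tau\E\sup_{m\ge n}f(x_m)\le C_2n^{-\theta/2}\qquad\text{for all $n\ge1$ and all initial states in $Z$.}
\end{equation}
Since $d(\cdot,D)\le f$, the set $D$ is uniformly approachable.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}(i)]
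We partition $Z$ into non-empty \emph{levels} $U_1,U_2,\dots$ as follows. Put $Y_k=Z\setminus(U_1\cup\dots\cup U_{k-1})$, and stop when this is empty.
\begin{itemize}
\item If $Y_k$ is a trap, choose a non-empty B-family $\mathbf B^k$ of $\Gamma_{Z,Y_k}$ contained in $D$. Let $U_k$ be its support.
\item Otherwise, choose $t\in Y_k$ and $a^1(t)\in\cA^1_Z(t)$ such that no reply to $a^1(t)$ preserves $Y_k$. Let $U_k=\{t\}$.
\end{itemize}
Normalize these families. Call stage $m$ a \emph{leak at level $k$} if $s_m\in U_k$ and $p(Y_k|s_m,a_m)<1$. In a Stackelberg game, a stage at a state of $U_k$ is a leak exactly when the reply does not preserve $Y_k$. This is the only use of the order of moves, apart from the choice of $a^1(t)$.

Fix $N_1\ge N_0$ with $C_1N_1^{-\theta}\le1/2$. Before time $N_1$, agent 1 plays arbitrarily in $\Gamma_Z$. From then on, suppose that no run is in progress and the state $t$ is in $U_k$. If $Y_k$ is not a trap, she plays $a^1(t)$. If it is a trap, she starts a run for $\mathbf B^k$ in $\Gamma_{Z,Y_k}$, and abandons it after the first leak or failure. All stages of this run are played in $U_k$.

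Fix $\tau$. Almost surely the following two statements hold for every $k$.

(a) \emph{If there are infinitely many leaks at level $k$, then $U_1\cup\dots\cup U_{k-1}$ is visited infinitely often.} Each leak leads to this set with conditional probability at least $p_{\min}$, so the conditional Borel--Cantelli lemma applies.

(b) \emph{If infinitely many runs are started at level $k$, then infinitely many of them contain a leak.} Up to its first leak, a run is distributed as a run in $\Gamma_{Z,Y_k}$ against the strategy that follows $\tau$ until $\tau$ would leak, and uses replies preserving $Y_k$ from then on. So, given the past, a run fails without a leak with probability at most $1/2$. For each $i$, the event that all runs at level $k$ from the $i$th onwards fail without a leak is therefore null.

Now let $U_k$ be the first level that is visited infinitely often. By (a), there are finitely many leaks at level $k$. Hence $Y_k$ is a trap, since otherwise every visit to $U_k$ after time $N_1$ would be a leak. By (b), there are finitely many runs at level $k$. Every visit to $U_k$ after time $N_1$ belongs to one of them, so the last one never ends. Then \eqref{eq:run} gives $d(x_m,D)\to0$.
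\end{proof}

For necessity we must produce B-families. The following construction applies to $\Gamma$ and to each of its subgames. Given $n\ge1$ and $x\in\cC$, imagine that $n$ stages with average $x$ precede the play, and put
\[X_m=\frac{nx+c_0+\dots+c_{m-1}}{n+m},\qquad\varphi_n(s,x)=\inf_\sigma\sup_\tau\ \E_{s,\sigma,\tau}\Big[\sup_{m\ge0}d(X_m,D)\Big].\]
Define
\[B^*_s=\Big\{x\in\cC:\ \liminf_{n\to\infty}\varphi_n(s,x)=0\Big\}.\]
Each $\varphi_n(s,\cdot)$ is $1$-Lipschitz and is at least $d(\cdot,D)$. So $B^*_s$ is a closed subset of $D\cap\cC$. Also, if $n_i\to\infty$ and $\varphi_{n_i}(t,\xi_i)\to0$, then every limit point of $(\xi_i)$ is in $B^*_t$. By compactness, for every $\epsilon>0$ there are $\delta>0$ and $n_1$ such that
\begin{equation}\label{eq:compact}
n\ge n_1,\quad\varphi_n(t,x)<\delta\quad\Longrightarrow\quad d(x,B^*_t)<\epsilon.
\end{equation}
In particular, $\varphi_n(t,\cdot)\ge\delta$ for $n\ge n_1$ if $B^*_t$ is empty.

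For any $\sigma,\tau$ and any bounded stopping time $\nu$, we also have
\begin{equation}\label{eq:dp}
\E_{s,\sigma,\tau}\big[\varphi_{n+\nu}(s_\nu,X_\nu)\big]\le\sup_{\tau'}\E_{s,\sigma,\tau'}\Big[\sup_{m\ge\nu}d(X_m,D)\Big].
\end{equation}
Indeed, agent 2 may follow $\tau$ until $\nu$ and then play a nearly best response to the continuation of $\sigma$. The same argument applies with $n=0$, $X_m=x_m$ and $\nu\ge1$.

\begin{proposition}\label{prop:kernel}
$\mathbf B^*=(B^*_s)$ is a B-family. It is non-empty if $D$ is approachable from some state.
\end{proposition}

\begin{proof}
Fix $y,z,M$ and $s\in R(y,z)$, and put $r=\|y-z\|$. Let $h\in(0,1)$ be so small that $3h<d(z,B^*_t)$ for all $t\in F(z)$. Take $\delta,n_1$ from \eqref{eq:compact} with $\epsilon=h^2$.

Start $X_m$ at $x=z$. Since $z\in B^*_s$, along some sequence $n\to\infty$ there are strategies $\sigma_n$ with
\[\sup_\tau\E_{s,\sigma_n,\tau}\sup_md(X_m,D)=\epsilon_n\to0.\]
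Let $n\ge n_1$ and $L=\lfloor hn\rfloor\ge1$. Apply \eqref{eq:dp} and Markov's inequality at the first time $m$ with $\varphi_{n+m}(s_m,X_m)\ge\delta$, truncated at $L$. We find that against every $\tau$, with probability at least $1-\epsilon_n/\delta$,
\begin{equation}\label{eq:good}
d(X_m,B^*_{s_m})<h^2\qquad\text{for all }0\le m\le L.
\end{equation}

Suppose \eqref{eq:good} holds and $m\le L$. As $\|X_m-z\|\le2h$, we have $d(z,B^*_{s_m})<3h$, and so $s_m\notin F(z)$. If moreover $s_m\in R(y,z)$, then $\|y-X_m\|\ge r-h^2$. This gives $\|y-X_m\|^2\ge r^2-2rh^2$, the right side being non-positive when $r<h^2$. Hence
\[2\langle X_m-z,y-z\rangle=\|X_m-z\|^2+r^2-\|y-X_m\|^2\le(4+2r)h^2,\]
and therefore
\begin{equation}\label{eq:normal}
\sum_{i<m}\langle c_i-z,y-z\rangle=(n+m)\langle X_m-z,y-z\rangle\le n(4+2r)h^2.
\end{equation}

Let agent 1 use $\sigma_n$ in $\Lambda_M(y,z)$ until absorption. Let $T\ge1$ be the minimum of $L$ and the exit time from $R(y,z)$. On the event \eqref{eq:good} we may apply \eqref{eq:normal} with $m=T-1$. Stage $T-1$ costs at most $2r$. If $T<L$, then $s_T\in G(y,z)$ and the remaining stages cost nothing. Off this event, each stage costs at most $M+2r$. So the $L$-stage value of the test game satisfies
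\[v_L(s)\le\frac{n(4+2r)h^2+2r}{L}+(M+2r)\frac{\epsilon_n}{\delta}.\]
Letting $n\to\infty$ and using (F2), we get $v(s)\le(4+2r)h$. Letting $h\to0$ proves the first claim.

For the second claim, suppose that every $B^*_t$ is empty. Then there are $\delta>0$ and $n_1$ with $\varphi_n\ge\delta$ everywhere for $n\ge n_1$. Fix an initial state and a strategy $\sigma$. We construct $\tau$ and times $n_1<n_2<\cdots$ inductively. After each history of length $n_i$, agent 2 has a continuation that makes the conditional expectation of $\sup_{m\ge n_i}d(x_m,D)$ exceed $\delta/2$. There are finitely many such histories. By monotone convergence, there is an $n_{i+1}>n_i$ such that following these continuations until $n_{i+1}$ gives
\[\E\max_{n_i\le m\le n_{i+1}}d(x_m,D)\ge\delta/2.\]
Under the resulting $\tau$ this holds for all $i$. By bounded convergence, $d(x_m,D)$ does not tend to $0$ almost surely.
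\end{proof}

\begin{proposition}[Necessary Condition]\label{prop:nec}
Let $Z$ be the set of states from which $D$ is approachable (respectively, uniformly approachable), and suppose $Z\ne\emptyset$. Then $Z$ is safe, and $D$ is approachable (respectively, uniformly approachable) in $\Gamma_Z$ from every state of $Z$. Moreover, $Z$ satisfies the condition in Theorem \ref{thm:main}(i) (respectively, (ii)), with families contained in $D\cap\cC$.
\end{proposition}

\begin{proof}
Let $\sigma$ approach $D$ from $s\in Z$, in the relevant sense. Call a history \emph{possible} if it has positive probability under $\sigma$ and some $\tau$. After a possible history, agent 2 may continue in any way he likes. Also, deleting the first $k$ costs changes the average at time $m>k$ by at most $2k/m$. So the continuation of $\sigma$ approaches $D$ in the same sense, and every possible history ends in $Z$. Consequently, any action that $\sigma$ uses with positive probability after a possible history belongs to $\cA^1_Z$. This proves the first two claims.

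In the first case, let $Y$ be a trap of $\Gamma_Z$. Restricting agent 2 does not harm agent 1, so $D$ is approachable in $\Gamma_{Z,Y}$. Proposition \ref{prop:kernel}, applied to that game, supplies the required family.

In the uniform case, take the family $\mathbf B^*$ of $\Gamma_Z$. Start the play in a trap $Y$. Let $\sigma$ approach $D$ uniformly, and let $\tau$ keep the play in $Y$. By \eqref{eq:dp}, $\E\varphi_n(s_n,x_n)\to0$. By \eqref{eq:compact}, $B^*_t\ne\emptyset$ for some $t\in Y$.
\end{proof}

Parts (i) and (ii) are now proved. It remains to replace the blocks by a feedback rule.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Take $Z$ and the family from Proposition \ref{prop:nec}. The family lies in $\cC$, so \eqref{eq:rate} holds without rescaling. Let $b_0=0$ and $b_n=n^{\theta/4-1}$ for $n\ge1$. For $n\le H$, let $V^H_n(s,x)$ be the value of $\Gamma_Z$ started at time $n$ from $(s_n,x_n)=(s,x)$, with total cost $\sum_{n\le m<H}b_mf(x_m)$. The choice of $x_0\in\cC$ is immaterial. As $H\to\infty$, $V^H_n$ increases to a limit $V_n$.

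Agent 1 may start the strategy of \eqref{eq:rate} afresh at time $n$. Hence
\[V_n\le2b_n+\sum_{m>n}b_m\big(C_2(m-n)^{-\theta/2}+2n/m\big)<\infty.\]
In particular $V_0\le C_3$ for a structural $C_3$. Since $\val$ is continuous, backward induction passes to the limit:
\begin{equation}\label{eq:feedback}
V_n(s,x)=b_nf(x)+\val\Big[\sum_tp(t|s,a)\,V_{n+1}\Big(t,\frac{nx+c(s,a)}{n+1}\Big)\Big].
\end{equation}
At stage $n$, let agent 1 play optimally in the one-stage game \eqref{eq:feedback} with $(s,x)=(s_n,x_n)$. In a Stackelberg game a pure action is optimal. Against every $\tau$, the process $V_n(s_n,x_n)+\sum_{m<n}b_mf(x_m)$ is a non-negative supermartingale. So $W=\sum_mb_mf(x_m)$ satisfies $\E W\le C_3$.

Suppose $f(x_n)=\epsilon\le2$. There are at least $\epsilon n/4$ integers $m$ in $[n,n+\epsilon n/4]$. Each has $b_m\ge b_n/2$ and, by \eqref{eq:slow}, $f(x_m)\ge\epsilon/2$. Thus $W\ge\epsilon^2n^{\theta/4}/16$. It follows that $\sup_nn^{\theta/8}f(x_n)\le4\sqrt W$, and we may take $\kappa=\theta/8$ and $C=4\sqrt{C_3}$.
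\end{proof}

\begin{remark}
The constants in (iii) do not depend on $D$, on $K$, or on the cost function, given $\|c\|\le1$. Thus, for a fixed transition kernel, a closed set is either approached at this common polynomial rate or is not uniformly approachable at all. We have not tried to optimize $\kappa$.
\end{remark}

\section{Special Cases and Extensions}

\subsection{Convex Sets}

For a safe set $Z$, let $v^Z(s;\lambda)$ be the limit value of $\Gamma_Z$ with stage cost $\langle c,\lambda\rangle$. The case $Z=\cS$ of condition (c) below is the known condition for approachability from all states \cite{SS,Mi06,KBJ}.

\begin{proposition}
For a closed convex $D$, the following are equivalent: (a) $D$ is approachable from $s_0$; (b) $D$ is uniformly approachable from $s_0$; (c) there is a safe $Z\ni s_0$ such that $v^Z(s;\lambda)\le\sup_{z\in D}\langle z,\lambda\rangle$ for all $s\in Z$ and $\lambda\in\R^K$.
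\end{proposition}

\begin{proof}
The projection $z$ of $y$ on $D$ maximizes $\langle\cdot,y-z\rangle$ over $D$. So under (c), the constant family $B_s=D$ is a B-family of $\Gamma_Z$, and Theorem \ref{thm:main}(ii) gives (b). Clearly (b) implies (a). Under (a), take $Z$ from Proposition \ref{prop:nec}. From each state of $\Gamma_Z$, agent 1 has a strategy with $\limsup_n\E\langle x_n,\lambda\rangle\le\sup_{z\in D}\langle z,\lambda\rangle$ for every $\tau$. Now (F3) gives (c).
\end{proof}

In particular, the sets covered by the main theorem of \cite{KBJ} are all approached by a feedback strategy at the rate in Theorem \ref{thm:main}(iii).

\subsection{Uni-chain Games}

Call $\Gamma$ \emph{uni-chain} if every pair of deterministic stationary strategies induces a Markov chain with one recurrent class. This includes the irreducible games of \cite{KBJ}. The next result shows that their sufficient condition for non-convex sets becomes necessary once it is applied to subsets of the target. For a single state it is the theorem of Hou and Spinat.

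\begin{theorem}
In a uni-chain game, the limit value $v(\lambda)$ for the stage cost $\langle c,\lambda\rangle$ does not depend on the state. For a closed $D$, the following are equivalent:
(a) $D$ is approachable from some state;
(b) $D$ is uniformly approachable from every state;
(c) $D$ contains a non-empty closed set $B$ such that $v(y-z)\le\langle z,y-z\rangle$ for every $y\in\R^K$ and every point $z\in B$ nearest to $y$.
\end{theorem}

\begin{proof}
Letting $\beta\to0$ in (F1) shows that a limit value satisfies $v(s)=\val[\sum_tp(t|s,a)v(t)]$. At a state where $v$ is smallest, any action used by an optimal move of agent 1 in this game keeps the play among such states. Likewise, agent 2 has deterministic choices that keep the play among the states where $v$ is largest. If $v$ were not constant, these choices would produce two disjoint closed sets of states. This proves the first claim.

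Under (c), the constant family $B_s=B$ is a B-family, and Theorem \ref{thm:main}(ii) with $Z=\cS$ gives (b). Clearly (b) implies (a). Under (a), the closed set $B=\bigcup_sB^*_s\subset D$ is non-empty by Proposition \ref{prop:kernel}. Let $z\in B^*_s$ be a point of $B$ nearest to $y$. Then $s\in R(y,z)$ and $G(y,z)=\emptyset$. For $M>2\|y-z\|$, every stage cost of $\Lambda_M(y,z)$ is therefore at least the corresponding cost $\langle c-z,y-z\rangle$ in $\Gamma$. Comparing limit values gives $v(y-z)-\langle z,y-z\rangle\le0$.
\end{proof}

\subsection{Strategies that Depend on the Accuracy}

Some authors allow the strategy to depend on the required accuracy. Agent 1 may then accept a small probability of irreversible loss, and safe sets are no longer needed.

\begin{theorem}
The following are equivalent.

(a) For every $\epsilon>0$ there are $\sigma$ and $n$ with $\sup_\tau\E_{s_0,\sigma,\tau}\sup_{m\ge n}d(x_m,D)\le\epsilon$.

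(b) $D$ contains a B-family of $\Gamma$ such that, for every $\epsilon>0$, there are $\sigma$ and $H$ for which the play from $s_0$ visits its support by time $H$ with probability at least $1-\epsilon$, against every $\tau$.
\end{theorem}

\begin{proof}
Assume (a). Fix $\delta$ and $n_1$ from \eqref{eq:compact}, say with accuracy $1$. Choose $\sigma$ and $n\ge n_1$ as in (a), with accuracy $\epsilon\delta$. By \eqref{eq:dp}, $\E\varphi_n(s_n,x_n)\le\epsilon\delta$ for all $\tau$. Hence $\P(B^*_{s_n}=\emptyset)\le\epsilon$, and (b) holds with $\mathbf B^*$.

Assume (b), and normalize the family. Choose $N\ge N_0$ with $C_1N^{-\theta}\le\epsilon$. Agent 1 follows $\sigma$ until she reaches the support. She then starts a run, computing time and averages as if $N$ stages with a fixed cost in $\cC$ had preceded the game. With probability at least $1-2\epsilon$, the run starts by time $H$ and never fails. At time $m$ the fictitious average is within $2N/m$ of $x_m$. Since $d(\cdot,D)$ is bounded on $\cC$ and $\epsilon$ is arbitrary, \eqref{eq:run} gives (a).
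\end{proof}

\section{Examples}

The first example shows that the sets in Theorem \ref{thm:main} must be allowed to depend on the state, even in a deterministic Stackelberg game.

\begin{example}
Let $\cS=\{1,2\}$, and let $e_1,e_2$ be the unit vectors of $\R^2$. Agent 1 chooses \emph{stay} or \emph{leave}, and agent 2 replies $+$ or $-$. In state $i$, the pair $(\textit{leave},-)$ costs $0$ and switches the state. Every other pair keeps the state and costs $\pm e_i$, according to the reply. Let $D$ be the union of the segments $[0,e_1]$ and $[0,e_2]$.

Let agent 1 play \emph{leave} exactly when the total cost so far is $0$. By induction, the total cost in state $i$ is always a non-negative integer multiple of $e_i$. So $x_n\in D$ for all $n$, from either initial state.

However, there is no safe $Z$ for which $D$ contains a non-empty constant B-family of $\Gamma_Z$. Suppose $B_s=B$ were one. By Theorem \ref{thm:main}(ii), $B$ would be approachable in $\Gamma_Z$ from every state of $Z$. If $Z=\{i\}$, agent 1 must play \emph{stay}, and agent 2 forces the average $-e_i\notin D$. If $Z=\cS$, constant play of $+$ in state 2 shows that $e_2\in B$. Then $z=e_2$ is the point of $B$ nearest to $y=e_2+e_1/2$. Constant play of $+$ in state 1 gives $\langle c-z,y-z\rangle=1/2$ at every stage, a contradiction.
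\end{example}

The second example shows that parts (i) and (ii) describe different classes of sets.

\begin{example}
The initial state has cost $0$. Agent 2 may at any time move the play to an absorbing state with cost $1$. The set $D=\{0,1\}$ is approachable. It is not uniformly approachable, since he can make the average equal $1/2$ as late as he likes.
\end{example}

The third example shows that the Stackelberg assumption cannot be dropped from part (i).

\begin{example}\label{ex:sim}
Consider a simultaneous game with $\cS=\{1,2,3\}$ and $D=\{-1,0\}$. In state 1, agent 1 chooses $a^1\in\{0,1\}$ and agent 2 chooses \emph{wait} or \emph{quit}. If he waits, the cost is $a^1$ and the state is unchanged. If he quits, the cost is $0$ and the next state is $2+a^1$. State 2 has cost $-1$, and agent 2 chooses whether to remain there or return to state 1. State 3 is absorbing with cost $0$.

The condition in (i) holds with $Z=\cS$. If a trap $Y$ contains 3, take $B_3=\{0\}$. If it contains 1 but not 3, then quitting is unavailable in $\Gamma_{Z,Y}$, and we take $B_1=\{0\}$. If $Y=\{2\}$, take $B_2=\{-1\}$. In each case the other sets are empty.

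Yet $D$ is not approachable from state 1. Given $\sigma$, agent 2 plays in rounds $k=1,2,\dots$. In round $k$ he waits until the average is at least $-1/4$. He goes on waiting until $\sigma$ gives action $1$ probability at most $4^{-k}$, and then quits. If state 2 is reached, he remains until the average is at most $-3/4$, and returns. With probability at least $2/3$, state 3 is never reached. On this event there are two cases. If there are infinitely many rounds, then $-1/2$ is a limit point of the averages. If he waits forever in round $k$, then $\liminf_nx_n\ge4^{-k}$ almost surely, by the strong law for martingale differences.
\end{example}

\section{Conclusion}

B-families characterize approachability in every finite Stackelberg stochastic game, and uniform approachability in every finite stochastic game, for any closed target and any initial state. Uniform approachability always comes with a feedback strategy and a polynomial rate.

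Some questions remain. For non-uniform approachability of non-convex sets in general simultaneous games, the condition in Theorem \ref{thm:main}(i) is necessary by Proposition \ref{prop:nec}, but not sufficient by Example \ref{ex:sim}. We do not claim that B-families or the rule \eqref{eq:feedback} can be computed efficiently. We have also assumed that the transition kernel is known, so a counterpart of the learning algorithm of \cite{KBJ} in this generality is left open.

\section*{Appendix}

We prove \eqref{eq:puiseux} by the semi-algebraic method of \cite{BK,Mi02}. Fix the states, the actions and $p$. Write $v_\beta(g)$ and $v(g)$ to show the dependence on the cost, and put
\[\omega(\beta)=\sup_{\|g\|_\infty\le1}\|v_\beta(g)-v(g)\|_\infty\le2.\]
The maps $g\mapsto v_\beta(g)$ are $1$-Lipschitz and converge pointwise by (F2). So they converge uniformly on the unit cube, and $\omega(\beta)\to0$ as $\beta\to0$.

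By (F1), the graph of $(\beta,g)\mapsto v_\beta(g)$ is described by polynomial inequalities with quantifiers over real variables. The same is then true of the graphs of $v$ and $\omega$. By the Tarski--Seidenberg theorem, $\omega$ is semi-algebraic. Near $0^+$, a semi-algebraic function either vanishes identically or is asymptotic to $a\beta^r$ with $a\ne0$ and $r$ rational \cite{BCR}. Here $r>0$, because $\omega(\beta)\to0$. Since $\omega$ is bounded, $\omega(\beta)\le C_0\beta^\alpha$ on $(0,1)$ for some $C_0$ and $\alpha\in(0,1]$. Positive homogeneity in $g$ gives \eqref{eq:puiseux}.

\end{document}
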